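# The Price of Smoothness for Fair Secretaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Balkanski, Ma and Maggiori gave a secretary algorithm with predictions that is *smooth*, losing at most $4\varepsilon$ when the prediction error is $\varepsilon$, and *fair*, hiring the best candidate with probability at least $1/16$. They asked how much fairness a larger smoothness constant can buy. The best known upper bound is $S^*\approx0.306$. It is attained if smoothness is weakened to consistency, and also if fairness is weakened to a guarantee on expected value.

We show that the two properties together cost strictly more. Every algorithm whose loss vanishes with the prediction error, at any rate, has fairness below $0.279$, even if no candidate is ever overestimated. In the other direction, we raise $1/16$ to $0.22$ while keeping the constant $4$. We also show that smoothness constant $C$ already achieves the best possible fairness up to $O(1/C)$. The impossibility extends to the $k$-secretary problem for every $k$.

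## 1 Introduction

A hiring rule that relies on predicted scores should hire almost optimally when the scores are almost right. It should also give the best candidate a real chance when they are wrong. Balkanski, Ma and Maggiori [3] call these requirements *smoothness* and *fairness*, and their pegging algorithm meets both. They leave the trade-off open, and remark that fairness seems hard to improve even when smoothness is relaxed. We study how far such an improvement can go.

> How fair can a smooth algorithm be, if any smoothness constant is allowed?

**The problem.** Candidates with known predicted values arrive in random order and reveal their true values. At most one can be hired, and decisions are final. An algorithm is $C$-smooth if its expected loss against the best candidate is at most $C$ times the largest prediction error. It is $F$-fair if it hires the best candidate with probability at least $F$ on every instance. The algorithm of [3] has $C=4$ and $F=1/16$.

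Earlier impossibility results use only *consistency*, meaning optimality when the predictions are exact. That approach has been exhausted. Chen and Tang [5] proved that the optimal fairness of a consistent algorithm is $S^*\approx0.306$, and Balkanski et al. [2] placed it between $0.306$ and $0.307$. Chen and Tang also obtain a multiplicatively smooth algorithm whose expected *value* is always at least $S^*$ times the optimum.

| For accurate predictions | For arbitrary predictions | Optimal constant |
|---|---|---|
| consistency | fairness | $S^*\approx0.306$ [5] |
| smoothness | expected value | $S^*\approx0.306$ [5] |
| smoothness | fairness | previously in $[1/16,\,S^*]$; **now in $[0.22,\,0.279)$** |

**Outline of results.** Our main result (Theorem 4) is that every smooth algorithm has fairness below $0.279$. The only property used is that the expected loss tends to zero with the error for each fixed number of candidates.

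The reason is that a consistent algorithm is released from all obligations once it sees any error. A smooth algorithm is released only *at the scale of that error*, and must still trust the predictions at larger scales. We put the gaps between predictions on widely separated scales. The algorithm then faces a sequence of deadlines, and it never knows whether a better candidate is hidden at the next scale.

Theorem 7 shows that our bound is within a factor $1.27$ of the truth, by giving a $4$-smooth, $0.22$-fair algorithm. Section 5 contains three extensions.

- The smoothness–fairness curve is within $O(1/C)$ of its limit, even if smoothness must hold with probability 1.
- In the $k$-secretary problem, no smooth algorithm can guarantee the $k$-th best candidate probability $0.279$.
- If predictions never underestimate, the optimal fairness is exactly $(1+e^{-2})/4\approx0.284$. Underrating candidates is therefore strictly more harmful than overrating them.

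### 1.1 Related work

**Secretaries with predictions.** The classical problem has value $1/e$ [7, 10]. Antoniadis et al. [1] added a prediction of the maximum value, and Fujii and Yoshida [9] a prediction for every candidate. For consistent algorithms, the upper bound fell from $0.348$ [9] to $1/3$ [6] and then to $S^*$ [2, 5]. Control over the arrival order is studied in [12, 15].

**The closest constructions.** Our chain game extends the hard instances of [2, 5], which Chen and Tang call the sentinel problem. There, the algorithm must stop only when the predicted-best candidate precedes every error. The later deadlines are new, and they are what takes the bound below $S^*$. The constant $(1+e^{-2})/4$ and its stopping rule are due to Chen and Tang, who derive them for consistent algorithms with a single prediction. Theorem 10 transfers their forced-waiting problem to our setting. The idea of keeping a future candidate in reserve is the pegging idea of [3].

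**Ordinal reductions and smoothness.** We remove cardinal information by the Ramsey argument of Moran, Snir and Manber [13]; see also [11]. Conflicts between smoothness and optimal consistency–robustness trade-offs are known for other online problems [4, 8].

## 2 Preliminaries

**Model.** Candidates are labelled so that their predictions satisfy $\hat u_1>\dots>\hat u_n>0$. The true values $u_i$ are positive and distinct, and $i^*$ is the best candidate. We write
$$g_i=\hat u_1-\hat u_i,\qquad \epsilon_i=|u_i-\hat u_i|,\qquad \varepsilon=\max_i\epsilon_i .$$
When convenient, candidate $i$ arrives at an independent uniform time $t_i\in[0,1]$. An algorithm can generate these times from the random order using its own coins. A *record* is a candidate better than all earlier ones. The hired candidate is $\mathcal A$, with $u_{\mathcal A}=0$ if nobody is hired, and the *loss* is $u_{i^*}-u_{\mathcal A}\ge0$.

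**Objectives.** An algorithm is *$F$-fair* if $\Pr[\mathcal A=i^*]\ge F$ on every instance. It is *$C$-smooth* if its expected loss is always at most $C\varepsilon$, and *surely $C$-smooth* if this bound on the loss holds with probability 1.

Let $\omega_n(\delta)$ be the supremum of the expected loss over instances with $n$ candidates, all values and predictions in $[1,3]$, and $\varepsilon\le\delta$. We call the algorithm *continuous* if $\omega_n(\delta)\to0$ as $\delta\to0$, for every $n$. Let $F^*$ be the supremum of the fairness of continuous algorithms.

**Comparison of the objectives.** Every $C$-smooth algorithm is continuous, even if $C$ depends on $n$. So is every algorithm with a multiplicative smoothness guarantee as in [3, 5, 9].

We use continuity as follows. Fix an instance as above with error at most $\delta$, and fix a prefix of the arrival order. Suppose that, given this prefix, the loss is at least $\Delta$ with probability $p$. The prefix has probability at least $1/n!$, so
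$$p\le n!\,\omega_n(\delta)/\Delta. \tag{1}$$
For any $\eta>0$ we can also choose, from the top down, scales $0<D_1<\dots<D_n=1/2$ such that
$$4D_\ell\le D_{\ell+1}\quad\text{and}\quad n!\,\omega_n(2D_\ell)\le\eta D_{\ell+1}\qquad(1\le\ell<n). \tag{2}$$

## 3 Hard Instances and Analysis

**Description of the chain game.** An adversary picks a set of *active* candidates that contains candidate 1, and ranks them. All $n$ candidates then arrive in random order. The player sees each label, whether the candidate is active, and the relative ranks of the active candidates so far.

The *deadline* is the first arrival after which, for some $\ell\ge1$, the largest active label seen is $\ell$ and all of $1,\dots,\ell$ have arrived. The player wins by hiring the best active candidate at or before the deadline. Let $v_n$ be the largest winning probability that the player can guarantee.

**Analysis of the chain game.** We first remove the dependence on numerical values. Fix the predictions, an open interval $V$, and distinct default values outside $V$. Active candidates will take values in $V$, and inactive ones their default values. An *ordinal history* lists the labels seen so far, which of them are active, and the relative ranks of those that are.

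**Lemma 1.** *For every algorithm and $\eta>0$, there are an infinite set $V'\subseteq V$ and a strategy that sees only ordinal histories, with the following property. Along every history whose active values lie in $V'$, the strategy hires the last candidate with a probability in $[p-\eta,p]$, where $p$ is the probability that the algorithm does.*

*Proof.* An $r$-element subset of $V$ realizes each ordinal history with $r$ active candidates in exactly one way. Color the subset by the list of the corresponding probabilities $p$, rounded down to multiples of $\eta$. There are finitely many colors. Applying Ramsey's theorem for $r=1,\dots,n$ gives an infinite $V'$ on which the rounded probability depends only on the ordinal history.

The rounded probabilities sum to at most 1 over the prefixes of any history. They are therefore the hiring probabilities of a strategy. ∎

**Lemma 2.** *If a continuous algorithm is $F$-fair, then $F\le v_n$ for every $n$.*

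*Proof.* Take scales as in (2). Set $\hat u_1=2$ and $\hat u_\ell=2-D_\ell$ for $\ell\ge2$. Inactive candidates have their predicted values, and active ones take values in $V=(2,2+D_1)$. The strategy from Lemma 1 hires the best active candidate with probability at least $F-\eta$.

Consider a history that ends at its deadline with some candidates still to come. Let $\ell$ be its largest active label. Complete the history to an instance by making all future candidates inactive. This instance has error at most $D_\ell+D_1\le2D_\ell$. Its optimum exceeds 2, while every future value is at most $2-D_{\ell+1}$.

By (1) and (2), the algorithm passes the deadline without hiring with probability at most $\eta$. This probability depends only on the history. Forbidding the strategy to hire after the deadline thus costs at most $\eta$. Hence $v_n\ge F-2\eta$ for every $\eta>0$. ∎

**Lemma 3.** $\limsup_{n\to\infty}v_n<0.279$.

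*Proof.* The adversary draws one of four types, with probability proportional to its weight. Candidates $1,2,3$ are always active. So are $a$ *outsiders*, who outrank these three and receive distinct uniformly random labels in $\{4,\dots,n\}$.

| Type | $a$ | Candidates $1,2,3$ from best to worst | Weight |
|---|---|---|---|
| I | 0 | 3, 2, 1 | 48 |
| II | 0 | 2, 3, 1 | 31 |
| III | 1 | 3, 2, 1 | 27 |
| IV | 5 | 3, 2, 1 | 42 |

The weights sum to 148.

*Replacing inactive candidates by a clock.* In the *timed game*, only the active candidates arrive, at independent uniform times, and outsiders carry no labels. A deadline occurs only if no outsider has arrived and the set of arrivals is $\{1\}$, $\{1,2\}$ or $\{1,2,3\}$.

A player of the timed game can simulate a strategy for the chain game. She draws in advance uniform times for inactive dummies labelled $4,\dots,n$. When an outsider arrives, she gives it the label of the next dummy and deletes that dummy.

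With probability $1-O(1/n)$, every outsider is immediately followed by a dummy. Orders with this property correspond bijectively to pairs consisting of a labelling of the outsiders and an order of the $n$ labels. So, given the type and this event, the simulation has exactly the right distribution. It therefore suffices to bound the value of the timed game.

*Backward induction.* We measure time by how much remains. Consider a history without outsiders and with time $y$ left. For each type consistent with it, multiply the weight by the probability that all unseen candidates arrive in the last $y$ units of time and the player wins. The *value* of the history is the maximum over strategies of the sum of these terms. The times of $1,2,3$ have the same law in every type, so values are computed by integrating over the next arrival.

Suppose the first outsider arrives with time $r$ left, while $s$ of the candidates $1,2,3$ are unseen. Hiring it contributes the density
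$$r^s\left(27+42\cdot5r^4\cdot\tfrac15\right).$$
Rejecting it loses in type III. In type IV it wins with conditional probability at most $13/30$, the value of the classical problem with five candidates [10]. So rejecting contributes at most $r^s\cdot42\cdot5r^4\cdot\frac{13}{30}=91r^{s+4}$. In both cases the contribution is at most $r^s\varphi(r)$, where
$$\varphi(r)=27+42r^4+\psi(r),\qquad\psi(r)=(49r^4-27)^+ .$$

Put $G(y)=\int_0^y r\varphi(r)\,dr$ and $K(y)=\int_0^y r^2\varphi(r)\,dr$. Since $\varphi\le91$, we have $G(r)\le48r$. Let $U_S(y)$ be the value when exactly the candidates in $S$ have arrived and been rejected.

- **$S=\{2,3\}$.** The player can win only if an outsider precedes candidate 1. Thus $U_{23}\le G$, and the value is 0 if 2 outranks 3.
- **$S=\{1,3\}$.** Either an outsider comes next, or candidate 2 does and wins in type II. Thus $U_{13}(y)\le G(y)+31y$.
- **$S=\{2\}$.** The player loses if 1 comes next, or if 3 comes next and is not a record. Hiring 3 as a record wins in type I. Thus
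$$U_2(y)\le K(y)+\int_0^y\max\{48r,G(r)\}\,dr=K(y)+24y^2 .$$
- **$S=\{3\}$.** The next arrival is an outsider, candidate 1, candidate 2 as a record, or candidate 2 as a non-record. In that order,
$$U_3(y)\le K(y)+\int_0^y\big(U_{13}(r)+31r+G(r)\big)\,dr\le K(y)+2\int_0^yG(r)\,dr+31y^2 .$$

The player loses if candidate 1 arrives first. Hence 148 times her winning probability is at most
$$W=\int_0^1\Big(y^3\varphi(y)+\max\{31y^2,U_2(y)\}+\max\{48y^2,U_3(y)\}\Big)dy .$$

*Evaluation.* Without the terms involving $\psi$, the functions $K(y)$ and $2\int_0^yG$ equal $9y^3+6y^7$ and $9y^3+2y^7$. The terms involving $\psi$ are nonnegative, so moving them outside the maxima gives an upper bound. Their total is
$$\int_0^1\psi(r)\big(r^3+2r^2(1-r)+r(1-r)^2\big)dr=\int_0^1r\psi(r)\,dr=\frac{27\sqrt3}{7}-\frac{16}3 .$$
Also $\int_0^1(27y^3+42y^7+79y^2)\,dy=12+\frac{79}3$. Therefore
$$W\le33+\frac{27\sqrt3}7+\int_0^1(P')^+\,dy+\int_0^1(Q')^+\,dy,$$
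where
$$P(y)=\tfrac94y^4+\tfrac34y^8-\tfrac73y^3,\qquad Q(y)=\tfrac92y^4+y^8-\tfrac{17}3y^3 .$$

Both $P'/y^2$ and $Q'/y^2$ are increasing. Their roots lie in $[0.68,0.681]$ and $[0.799,0.8]$ respectively, and on these intervals $|P'|$ and $|Q'|$ are below $0.02$. The two integrals are thus at most
$$P(1)-P(0.68)+2\cdot10^{-5}<0.885\quad\text{and}\quad Q(1)-Q(0.8)+2\cdot10^{-5}<0.724 .$$
It follows that $W<33+6.681+0.885+0.724=41.290<0.279\cdot148$. ∎

Lemmas 2 and 3 give the main result.

**Theorem 4.** *Every continuous algorithm, and in particular every smooth algorithm, has fairness at most $41.29/148<0.279$. This holds even on instances in which all numbers lie in $[1,3]$ and $\hat u_i\le u_i$ for every $i$.*

## 4 Algorithm and Analysis

**Description of Witness-Pegging.** The algorithm of [3] pegs a set of future candidates once, when candidate 1 arrives. The chain game suggests enlarging this set whenever a larger error is seen. Let $\varepsilon_t$ be the largest error observed up to and including time $t$. A future candidate $j$ is *pegged* at time $t$ if $g_j\le2\varepsilon_t$.

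Call $i$ a *witness* if $u_i+\epsilon_i\ge\hat u_1$. Candidate 1 is always a witness. Any other candidate is a witness exactly when $u_i\ge\hat u_1-g_i/2$. In particular, every witness has $g_i\le2\epsilon_i$. Once a witness has arrived, any record is safe to hire.

> **Algorithm 1: Witness-Pegging** (with $\tau=1/5$). When candidate $i$ arrives:
>
> 1. *Forced hire.* If no future candidate is pegged, hire $i$.
> 2. *Voluntary hire.* Otherwise, if $i$ is a record and some witness, possibly $i$, has arrived:
>    - **(a)** If the first witness was candidate 1, hire $i$ if it is not a witness, and hire it with probability $1/2$ if $i=1$.
>    - **(b)** If the first witness was another candidate, hire $i$ if a witness arrived during $(\tau,t_i)$, or if $t_i>\tau$ and $i$ is a witness other than 1.

**Analysis of Witness-Pegging.**

**Lemma 5.** *Witness-Pegging is surely 4-smooth.*

*Proof.* Step 1 applies to the last arrival, so somebody is hired. Note that $u_{i^*}\le\hat u_1+\varepsilon$. A voluntary hire is at least as good as some witness, so its value is at least $\hat u_1-\varepsilon$.

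Candidate 1 is pegged initially, and a pegged candidate stays pegged until it arrives. A forced hire $i$ was therefore pegged just before its arrival. Hence $u_i\ge\hat u_1-g_i-\varepsilon\ge\hat u_1-3\varepsilon$. ∎

**Lemma 6.** *Witness-Pegging is $0.22$-fair.*

The proof is in Appendix A. It rests on the fact that the best candidate faces only one of two obstacles. If it is a witness, it need not wait for another witness. If it is not, no forced hire can precede it.

**Theorem 7.** *Witness-Pegging is surely $4$-smooth and $0.22$-fair. Consequently, $0.22\le F^*<0.279$.*

## 5 Extensions

**The limit of the trade-off.** Continuity looks much weaker than sure smoothness, but in the limit the two allow the same fairness. The proof, in Appendix B, rewrites an arbitrary instance online on the scales (2).

**Theorem 8.** *If some continuous algorithm is $F$-fair, then for every $C\ge12$ some surely $C$-smooth algorithm is $\big(1-\frac6{C-4}\big)F$-fair. Hence the optimal fairness at smoothness $C$, sure or in expectation, is $F^*-O(1/C)$.*

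**The $k$-secretary problem.** Now $k$ candidates may be hired, and the loss is measured against the sum of the $k$ largest values. As in [3], let $F_k$ be the hiring probability guaranteed to the $k$-th best candidate. Without smoothness, each of the top $k$ can be guaranteed probability $1-O(\sqrt{\log k/k})$ [14].

**Corollary 9.** *For all $k$ and $C$, every $C$-smooth $k$-secretary algorithm has $F_k<0.279$.*

*Proof.* Take a single-choice instance with all numbers in $[1,3]$. Add $k-1$ exactly predicted candidates with distinct values above some $M\ge6$, at random times. Simulate the algorithm, and hire the first original candidate that it hires.

If the simulated algorithm hires two or more original candidates, it loses at least $M-3\ge3$. Since $\varepsilon\le2$, this has probability at most $2C/(M-3)$. In every case our loss is at most the simulated loss. On these instances we therefore have a $C$-smooth single-choice algorithm with fairness at least $F_k-2C/(M-3)$. Apply Theorem 4 and let $M\to\infty$. ∎

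**Predictions that never underestimate.** The instances of Theorem 4 use only underestimates. The next result, proved in Appendix C, shows that overestimates alone cannot give the same bound.

**Theorem 10.** *On instances with $\hat u_i\ge u_i$ for all $i$, some surely $1$-smooth algorithm has fairness $(1+e^{-2})/4$. No algorithm that is continuous on these instances does better.*

## 6 Limitations and Future Work

We do not determine $F^*$ exactly. Lemma 3 uses only the first three deadlines of the chain game, and Witness-Pegging uses one time threshold however many candidates are pegged. We expect that both bounds can be improved. Our impossibility results cover additive and multiplicative error, but our algorithms are analyzed only for additive error. Finally, Theorem 8 leaves open whether the trade-off curve becomes exactly flat at some finite $C$.

## A Fairness analysis for Witness-Pegging

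Let $m$ be the number of witnesses other than $i^*$, and let $N=m+1$. A set of these witnesses is *initial* if it consists of the $d$ with the smallest labels, for some $d\ge1$.

**Lemma 11.** *If a forced hire precedes $i^*$, then the witnesses that have arrived by that moment form an initial set, and $i^*$ is a witness other than 1.*

*Proof.* At a forced hire, candidate 1 has arrived. If a witness $x$ has arrived, then every $j<x$ has $g_j\le g_x\le2\epsilon_x$, so $j$ has arrived too. This proves the first claim and rules out $i^*=1$.

If $i^*$ is not a witness, then $\hat u_1-\epsilon_1\le u_1<u_{i^*}<\hat u_1-g_{i^*}/2$. So $g_{i^*}<2\epsilon_1$, and $i^*$ is pegged once candidate 1 has arrived. ∎

We now ignore Step 1 and study the voluntary hires. Condition on $t=t_{i^*}$ and on the set $T$ of earlier candidates, whose times are then independent and uniform on $[0,t]$. Let $b$ be the best member of $T$, let $J$ be the set of witnesses in $T$, and let $j=|J|$.

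Suppose $t>\tau$ and $j\ge1$, and put $\rho=\tau/t$. Let $\sigma$ be the first arrival time of a witness in $(\tau,t)$, with $\sigma=t$ if there is none. Let $\mathcal E$ be the event that both of the following hold:

- the first member of $J$ to arrive is not candidate 1;
- either $t_b<\sigma$, or $b=1$ and $t_b=\sigma$.

On $\mathcal E$, no voluntary hire precedes $i^*$. Indeed, rule (b) hires nobody up to and including $b$, and no member of $T$ after $b$ is a record.

For any $x\in J\setminus\{1\}$, define
$$f(J)=\Pr[\,t_x<\tau\text{ and the first member of $J$ is not }1\,],$$
and put $f(\{1\})=0$. Given that exactly $q\ge1$ members of $J$ arrive before $\tau$, this probability is $q/j$ if $1\notin J$. If $1\in J$ and $j\ge2$, it is
$$c(j,q)=\frac qj-\frac{q-1}{j(j-1)} .$$
We set $c(1,1)=0$. The subtracted term lies between $\frac{q(q-1)}{j^2(j-1)}$ and $\frac q{j^2}$. Averaging over $q\sim\mathrm{Bin}(j,\rho)$ gives
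$$f(J)=\rho\quad\text{if }1\notin J,\qquad\quad\rho-\frac\rho j\le f(J)\le\rho-\frac{\rho^2}j\quad\text{if }1\in J. \tag{3}$$

**Lemma 12.** *We have $\Pr[\mathcal E]\ge f(J)$. If $b$ is not a witness, then $\Pr[\mathcal E]-f(J)$ is at least $\frac{1-\rho^{j+1}}{j+1}$ when $1\notin J$, and at least $\frac{(1-\rho)^3}{3j}$ when $1\in J$ and $j\ge2$.*

*Proof.* The case $J=\{1\}$ is trivial. If $b$ is a witness other than 1, take $x=b$.

If $b=1$, condition on $q\ge1$. Then $\mathcal E$ holds when candidate 1 has one of the positions $2,\dots,\min\{q+1,j\}$ in $J$. This has probability $\min\{q,j-1\}/j\ge c(j,q)$.

If $b$ is not a witness, then $t_b<\sigma$ when $b$ arrives before $\tau$ or is the first member of $J\cup\{b\}$ after $\tau$. This has probability $\rho+\frac{1-\rho^{j+1}}{j+1}$, independently of the order within $J$. That settles the case $1\notin J$. If $1\in J$ and $j\ge2$, then (3) gives
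$$j\big(\Pr[\mathcal E]-f(J)\big)\ge\frac{j-1}{j+1}(1-\rho^{j+1})-\rho(1-\rho)\ge\frac{1-\rho^3}3-\rho(1-\rho)=\frac{(1-\rho)^3}3 .\qquad∎$$

For rule (a), let $h_1=\frac12$ and $h_j=\frac1{j-1}\left(\frac12+\dots+\frac1j\right)$ for $j\ge2$. Then
$$\frac1{j+1}\le h_j\le\min\left\{\frac12,\ \frac1{j+1}+\frac16\right\}. \tag{4}$$
Only the last bound needs an argument. After multiplication by $j-1$ it follows by induction, since the required step $\frac1j\le\frac16+\frac2{j(j+1)}$ is equivalent to $(j-2)(j-3)\ge0$.

**Lemma 13.** *Fix any $t$, and condition further on candidate 1 being the first member of $J$. The probability that no voluntary hire occurs before $t$ is at least $\frac1{j+1}$. If $b$ is a witness, it is at least $h_j$.*

*Proof.* We use induction on $j$. If $b$ is not a witness, it precedes all of $J$ with probability $\frac1{j+1}$, and then nobody is hired. If $b=1$, nobody is hired with probability $\frac12\ge h_j$.

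Otherwise $b$ is another witness, so rule (a) hires nobody in $T$ from $b$ onward. The number $s$ of witnesses before $b$ is uniform on $\{1,\dots,j-1\}$. Condition on $t_b$ and on the set of candidates before $b$. By induction, none of them is hired with probability at least $\frac1{s+1}$. The average over $s$ is $h_j$. ∎

**Proof of Lemma 6.** Without conditioning, $j$ is uniform on $\{0,\dots,m\}$, and $J$ is a uniform $j$-subset of the $m$ witnesses. Among these witnesses and $i^*$, exactly $q$ arrive before $\tau$ with probability
$$p_q=\binom Nq\tau^q(1-\tau)^{N-q},$$
independently of their order. Moreover, $t>\tau$ exactly when $q\le j$. Write $\Lambda=\int_\tau^1\rho\,dt=\frac{\ln5}5>0.3218$. We will use that $\mathbf E[\mathbb I\{1\in J\}/j\mid t]\le1/m$, which holds by symmetry (the ratio is read as 0 when $j=0$).

*Case 1: $i^*$ is a witness other than 1.* By Lemma 11, $i^*$ is hired if $t>\tau$ and one of the following holds:

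- $J=\emptyset$;
- $\mathcal E$ holds, and no prefix of $J$ in arrival order is initial.

Discard the outcomes in which $J$ itself is initial. We must still subtract those in which candidate 1 is not first, $J$ is not initial, and some prefix of $J$ is. Let $d\ge2$ be the length of the longest initial prefix. The next witness is neither $i^*$ nor the one that would extend the initial set. Also, $i^*$ is not the last witness to arrive. These outcomes therefore have probability at most
$$R_N=\sum_{d=2}^{N-3}\frac{1-1/d}{\binom Nd}\cdot\frac{N-d-2}{N-d}\cdot\frac{N-d-2}{N-d-1}.$$
By Lemma 12, the success probability is at least
$$\alpha_m=\frac{p_0}N+\frac1N\sum_{1\le q\le j<m}p_q\left[\Big(1-\frac jm\Big)\frac qj+\Big(\frac jm-\frac1{\binom mj}\Big)c(j,q)\right]-R_N .$$
We evaluate this below for $m\le9$.

For $m\ge10$ a cruder bound suffices. By (3), the event that $t>\tau$, $j<m$, and either $J=\emptyset$ or $\mathcal E$ holds has probability at least
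$$\int_\tau^1\rho\left(1-\frac1m-t^m\right)dt\ge\Lambda\left(1-\frac1m\right)-\frac\tau m .$$
Since $N\ge11$, an initial prefix with length between 2 and $N-2$ occurs with probability at most
$$\sum_{d=2}^{N-2}\frac1{\binom Nd}.$$
We need only count outcomes in which candidate 1 is not first and $i^*$ is not last, which halves the two extreme terms. The amount to subtract is thus at most
$$\frac1{\binom N2}+\frac2{\binom N3}+\frac{N-7}{\binom N4}\le\frac{14}{330}.$$
The success probability is at least $0.9\Lambda-0.02-\frac{14}{330}>0.227$.

*Case 2: $i^*$ is not a witness.* By Lemma 11, only voluntary hires matter. Under rule (b), $i^*$ is hired if $\mathcal E$ holds and $\sigma<t$. For $t>\tau$ and $j\ge1$, put
$$f_0(J)=f(J)-\big(1-\mathbb I\{1\in J\}/j\big)\rho^j ,$$
and put $f_0(J)=0$ otherwise. The subtracted term is the probability that candidate 1 is not first and $\sigma=t$.

By Lemmas 12 and 13, the success probability given $t$ and $T$ is at least
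$$f_0(J)+\mathbb I\{1\in J\}\,h_j/j, \tag{5}$$
unless $1\in J$, $j\ge2$ and $b$ is not a witness. In this exceptional situation, (4) bounds the shortfall by $\frac1{6j}\le\frac1{12}$. Candidate 1 belongs to $T$ with probability $t$, so the total shortfall over $t<2/9$ is at most $\int_0^{2/9}\frac t{12}\,dt=\frac1{486}$.

For $t\ge2/9$, the shortfall is recovered when candidate 1 arrives after $i^*$. Condition only on $t$ and $T\setminus\{1\}$. Suppose that adding candidate 1 gives an exceptional set with $j$ witnesses. By Lemma 12:

- with probability $t$ we have $1\in T$, and the shortfall is at most $\frac1j\big(\frac16-\frac{(1-\rho)^3}3\big)$;
- with probability $1-t$ we have $1\notin T$, and (5) is exceeded by at least $\frac{1-\rho^j}j\ge\frac{1-\rho^2}j$.

Since $\frac{1-t}t=5\rho-1$, the surplus covers the shortfall provided that
$$(5\rho-1)(1-\rho^2)+\frac{(1-\rho)^3}3\ge\frac16\qquad\text{for }0.2\le\rho\le0.9 .$$
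The first term is at least $0.95(\rho-0.2)$. By convexity, the second is at least $\frac{0.512}3-0.64(\rho-0.2)$. So the inequality holds.

Taking the expectation of (5), the success probability is at least
$$\beta_m=\frac1N\sum_{1\le q<j\le m}p_q\left(\frac qj-\frac{q-1}{m(j-1)}\right)+\frac1{Nm}\sum_{j=1}^mh_j-\frac1{486}.$$
The first term is $\mathbf E[f_0(J)]$. By (3) and the identity $\mathbf E[\rho^j\mid t]=(1-t+\tau)^m$, it is at least $\Lambda(1-1/m)-1/N$. Also $h_1+\dots+h_9>3$. For $m\ge10$ we obtain
$$\beta_m\ge0.9\Lambda-\frac{m-3}{m(m+1)}-\frac1{486}\ge0.9\Lambda-\frac7{110}-\frac1{486}>0.223 .$$

*Case 3: $i^*=1$.* Again only voluntary hires matter. If $J=\emptyset$, then $i^*$ is hired with probability at least $1/2$. Otherwise it is hired if $\mathcal E$ holds and $\sigma<t$. The success probability is thus at least
$$\frac1{2N}+\frac1N\sum_{1\le q<j\le m}p_q\,\frac qj .$$
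This equals $1/2$ for $m=0$, and by (4) it is at least $\beta_m$ for $m\ge1$.

It remains to evaluate the two finite sums for $m\le9$. Rounded down, they are as follows.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $\alpha_m$ | .320 | .234 | .224 | .223 | .226 | .232 | .240 | .249 | .257 |
| $\beta_m$ | .247 | .228 | .2205 | .2208 | .224 | .228 | .233 | .238 | .242 |

Every entry exceeds $0.22$. ∎

## B Proof of Theorem 8

Let $\mathcal B$ be continuous and $F$-fair, with $F>0$, and put $\delta=\frac2{C-4}\le\frac14$. Fix $n$, and take scales (2) for $\mathcal B$ with a small $\eta$.

**The virtual instance.** Draw $\xi$ uniformly from $[0,1]$. Round each $g_i$ with $i\ge2$ down to the grid $\{2^{s+\xi}:s\in\mathbb Z\}$. Let $0=z_1<z_2<\dots<z_L$ consist of 0 and the distinct rounded gaps. Let $\mathrm{lev}(x)$ be the largest $\ell$ with $z_\ell\le\max\{x,0\}$.

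Put $d_i=\hat u_1-u_i$. Let $d_i'=g_i$ if $\epsilon_i\le\delta g_i$, and let $d'_i=d_i$ otherwise. Define $\lambda_i=\mathrm{lev}(g_i)$ and $\mu_i=\mathrm{lev}(d_i')$. We run $\mathcal B$ online with the virtual predictions and values
$$2-D_{\lambda_i}+D_1\frac{\hat u_i}{1+\hat u_i}\qquad\text{and}\qquad2-D_{\mu_i}+D_1\frac{u_i}{1+u_i}.$$

At any moment, let $\ell$ be the largest of the numbers $\lambda_i,\mu_i$ over the arrived candidates with $\lambda_i\ne\mu_i$. Set $\ell=1$ if there is no such candidate. Call $j$ *eligible* if $\lambda_j\le\ell$. We hire the current candidate if it is eligible and either $\mathcal B$ hires it or no future candidate is eligible.

**Smoothness.** Candidate 1 is eligible from the start, and eligibility is never lost. So we always hire an eligible candidate.

If $\lambda_i\ne\mu_i$, then $g_i<\varepsilon/\delta$ and $d_i\le g_i+\varepsilon$. Hence $z_\ell\le(1+1/\delta)\varepsilon$ at all times. An eligible candidate $j$ has $g_j\le2z_\ell$, so the loss is at most
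$$g_j+2\varepsilon\le(4+2/\delta)\varepsilon=C\varepsilon .$$

**Agreement with $\mathcal B$.** Fix $\xi$ and a prefix of the arrival order. Complete the virtual history by giving each future candidate $j$ a fresh value in $(2-D_{\lambda_j},\,2-D_{\lambda_j}+D_1)$. This instance has error at most $2D_\ell$.

In it, candidate 1 has value at least $2-D_\ell$, and every ineligible candidate has value at most $2-D_{\ell+1}+D_1$. Hiring an ineligible candidate therefore loses at least $D_{\ell+1}/2$. By (1) and (2), each of the following events has probability at most $2\eta$ given the prefix:

- the current candidate is ineligible, and $\mathcal B$ hires it;
- some candidates remain, all of them are ineligible, and $\mathcal B$ has not yet hired.

On any arrival order, then, $\mathcal B$ hires somebody whom we do not hire with probability at most $4n\eta$.

**The best candidate is usually preserved.** Candidate $i^*$ has the largest virtual value whenever $\mu_{i^*}\le\mu_j$ for all $j$. If $d_{i^*}\le0$, then $d'_{i^*}\le0$, and this holds.

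If $d_{i^*}>0$, then $d'_{i^*}\le d_{i^*}/(1-\delta)$, while $d'_j\ge d_{i^*}/(1+\delta)$ for every $j$. The condition can fail only if a grid point lies between these two bounds. That has probability at most $\log_2\frac{1+\delta}{1-\delta}$, which is strictly less than $3\delta$ for $0<\delta\le\frac14$.

Our fairness is thus at least
$$\Big(1-\log_2\frac{1+\delta}{1-\delta}\Big)F-4n\eta .$$
For $\eta$ small enough, depending on $n$, this is at least $(1-3\delta)F$. ∎

## C Proof of Theorem 10

**The algorithm.** We add a forced hire to the waiting rule of Chen and Tang [5], with a later cutoff for candidate 1. Hire the current candidate in any of the following situations:

1. no future prediction exceeds the largest value seen so far, including the current one;
2. it is candidate 1, it is a record, and it arrives after time $2/3$;
3. it is a record, and it arrives after time $\max\{t_1,1/e\}$.

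A hire under rule 2 or 3 has value at least $u_1\ge\hat u_1-\varepsilon\ge u_{i^*}-\varepsilon$. Rule 1 cannot apply before $i^*$ arrives, because $\hat u_{i^*}\ge u_{i^*}$. If it first applies at a later candidate $i$, then $\hat u_i>u_{i^*}$, so $u_i\ge u_{i^*}-\varepsilon$. The algorithm is therefore surely 1-smooth.

If $i^*=1$, it is hired with probability at least $1/3$. Otherwise, condition on $t=t_{i^*}>1/e$ and on the set of earlier candidates. This set contains candidate 1 with probability $t$. Suppose it does, and let $b$ be its best member.

If $b\ne1$, then $i^*$ is hired when $t_b<\max\{t_1,1/e\}$, which has probability $(t^2+e^{-2})/(2t^2)$. If $b=1$, then $i^*$ is hired when $t_1\le2/3$, which is at least as likely. The success probability is therefore at least
$$\int_{1/e}^1\frac{t^2+e^{-2}}{2t}\,dt=\frac{1+e^{-2}}4 .$$

**Optimality.** Let $\hat u_1=3$ and $u_1=1$. Give the other candidates predictions in $(1+\delta,1+2\delta)$ and values in $V=(1,1+\delta)$. Any history before the arrival of candidate 1 also occurs in the instance with $u_1=3$, whose error is at most $2\delta$. By (1), the probability of hiring before candidate 1 tends to 0 with $\delta$.

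Apply Lemma 1 with candidates $2,\dots,n$ active, and let $\eta$ and $\delta$ tend to 0. The fairness is then bounded by the value of the ordinal secretary problem on $n-1$ candidates in which nobody may be hired before candidate 1 arrives. This is the forced-waiting problem of [5].

Reveal in advance the number $s$ of candidates that precede candidate 1, which is uniform on $\{0,\dots,n-1\}$. By the classical backward induction [10], a cutoff rule is optimal. It wins with probability at most
$$\max_{s/(n-1)\le x\le1}x\ln\frac1x+\frac1{n-1}.$$
Averaging over $s$ and letting $n\to\infty$ gives
$$e^{-2}+\int_{1/e}^1x\ln\frac1x\,dx=\frac{1+e^{-2}}4 .\qquad∎$$
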